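# A Barrier for Packing Lemmas with Variable Window Sizes in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, a long sample in which a word of a finite library starts at nearly every site can be parsed almost completely into library words. Krüger, Montúfar, Seiler and Siegmund-Schultze extended this packing lemma to $\mathbb Z^d$ for cubic words of one size. With $q$ sizes, their regular partitions still cover at least $1/q$ times as many sites as the library matches. We prove that for large $d$ and $q\le cd/(\ln d)^7$ no packing method can guarantee a factor larger than $(1+5/d)/q$. The example is a memoryless source with a prefix-free library. For unrestricted sizes and large $d$, the best factor lies between $c/(d\ln d)$ and $C(\ln d)^7/d$. Here $c$ and $C$ are absolute constants.

## 1. INTRODUCTION

A packing lemma turns overlapping occurrences of words in a sample into non-overlapping ones. The one-dimensional lemma in Shields' monograph [12, Lemma I.3.3] says that if nearly every site of a long interval is the left end of a good interval of bounded length, then disjoint good intervals cover nearly everything. The length may vary from site to site. This freedom is what makes the lemma applicable to stopping times and to variable-length parsing.

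Krüger, Montúfar, Seiler and Siegmund-Schultze [6] built their construction of universally typical sets on a $d$-dimensional version of this lemma. In their version all good windows are cubes of the same size, and the packing is part of a suitably shifted regular partition. We ask how much survives when the size varies, as it may in one dimension.

Some loss occurs already in the plane. Attach to the corner $\mathbf r\in\mathbb Z^2$ a square of side $2$ if $3$ divides $r_1+r_2$, and a square of side $1$ otherwise. A site of the first kind is covered only by its own square, and neighbouring squares on an antidiagonal intersect. Hence no packing has density above $5/6$.

With $q$ sizes one can keep the most frequent size and use the regular partitions of [6]. This discards all other sizes and loses a factor $q$. We show that in high dimension this procedure is asymptotically optimal for all $q\le cd/(\ln d)^7$. It follows that the unavoidable loss for unrestricted sizes is $d$, up to logarithmic factors.

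Several covering results are related to this question. The arguments of Ornstein and Weiss [9] and Lindenstrauss [7] use many well-separated sizes at each site, or allow overlaps. Radó's problem asks for a disjoint subfamily, but compares its volume with the union of all the cubes, which costs $2^{-d}$ even for one size. Dall'Ara [3] proved that variable sizes cost at most a further factor $O(d\ln d)$ in that problem. The same separation of scales underlies the maximal inequality of Stein and Strömberg [13]. Our positive bound is an adaptation of this argument.

The closest obstructions known to us come from maximal functions. A packing lemma with factor $\gamma$ for centred cubes in $\mathbb R^d$ implies a weak type $(1,1)$ inequality with constant $1/\gamma$. Thus Aldaz's theorem [1] forces $\gamma\to0$, and the bound of Iakovlev and Strömberg [4] forces $\gamma=O(d^{-1/4})$. Our example also applies in that setting and gives $\gamma=O((\ln d)^7/d)$. It exploits exact disjointness, and gives no new bound for the maximal function or for Radó's constant.

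Two tools are borrowed. We use a weighted form of the Kleitman–Winston container algorithm [5], followed by a union bound in a sparse random set, as in [2, 11]. We also use the fact that conditioning on a few samples makes further samples nearly independent [8, 10]. The main work is a geometric statement: containers belonging to different sizes occupy almost disjoint regions.

## 2. SETTINGS

Let $\Lambda_n=\{0,\dots,n-1\}^d$. An *$m$-cube* is a set $\mathbf r+\Lambda_m$ with $\mathbf r\in\mathbb Z^d$. We call $\mathbf r$ its *corner* and $m$ its *size*. A *packing* is a family of pairwise disjoint cubes, and its *volume* is the number of sites it covers.

For a finite alphabet $\mathcal A$, the elements of $\mathcal A^{\Lambda_m}$ are called *$m$-words*. A *library* $\mathcal C$ is a finite set of words, possibly of different sizes. It is *prefix-free* if none of its words is the restriction of another one to a smaller $\Lambda_m$. A *$\mathcal C$-window* of $x\in\mathcal A^{\mathbb Z^d}$ is a cube on which $x$ shows a translate of a word of $\mathcal C$. Its corner is then a *matched* site. Put

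$$\operatorname{match}_n(x,\mathcal C)=n^{-d}\,\#\{\text{corners of $\mathcal C$-windows contained in }\Lambda_n\},$$

$$\operatorname{pack}_n(x,\mathcal C)=n^{-d}\max\{\text{volume of a packing of $\mathcal C$-windows in }\Lambda_n\}.$$

The *packing constant* $\gamma_d(q)$ is the largest $\gamma$ with the following property. For every finite $E\subset\mathbb Z^d$ and every $\ell:E\to\mathbb N$ taking at most $q$ values, the cubes $\mathbf r+\Lambda_{\ell(\mathbf r)}$, $\mathbf r\in E$, include a packing of volume at least $\gamma|E|$. Thus $\operatorname{pack}_n\ge\gamma_d(q)\operatorname{match}_n$ for every library with $q$ sizes. Let $\gamma_d=\inf_q\gamma_d(q)$. Greedy selection from left to right gives $\gamma_1=1$.

All constants, including those in $O(\cdot)$, are absolute. Entropies are measured in nats.

## 3. RESULTS

Our main result is the following example.

**Theorem 3.1 (Libraries that cannot be packed).** *There are constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $q$ be an integer with $1\le q\le cd/(\ln d)^7$, and let $0<\beta<1$. Then there are a stationary memoryless source $\mu$ on $\mathbb Z^d$ with $2^q$ letters and a prefix-free library $\mathcal C$ with sizes in $\{2q+1,\dots,3q\}$ such that, $\mu$-almost surely,*

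a) $\displaystyle\lim_{n\to\infty}\operatorname{match}_n(x,\mathcal C)=\beta$,

b) $\displaystyle\limsup_{n\to\infty}\operatorname{pack}_n(x,\mathcal C)\le\Big(1+\frac3d\Big)\frac1q\ln\frac1{1-\beta}+d^{-3}$.

It has the following consequences for the packing constants.

**Theorem 3.2 (Packing constants).** *There are constants $c,C>0$ such that the following holds for all sufficiently large $d$.*

a) *If $1\le q\le cd/(\ln d)^7$, then $\dfrac1q\le\gamma_d(q)\le\dfrac{1+5/d}{q}$.*

b) $\dfrac{c}{d\ln d}\le\gamma_d\le\dfrac{C(\ln d)^7}{d}$.

c) *There is a bounded function $\ell:\mathbb Z^d\to\mathbb N$ such that every packing chosen from the cubes $\mathbf r+\Lambda_{\ell(\mathbf r)}$, $\mathbf r\in\mathbb Z^d$, has upper density at most $C(\ln d)^8/d$ along the boxes $\Lambda_n$.*

Part c) shows that the loss persists when every site is matched. The lower bounds in a) and b) are the easy direction, and we prove them first.

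**Lemma 3.3 (Packing with several sizes).** *For $d\ge2$ we have $\gamma_d(q)\ge1/q$ and $\gamma_d\ge1/(2eJ)$, where $J=\lceil(d+1)\ln d\rceil+1$.*

**Proof.** Some size $m$ occurs at $|E|/q$ or more sites. At least an $m^{-d}$-fraction of these sites are congruent modulo $m$, and their cubes are disjoint. This is the argument of [6], and it gives the first bound.

For the second bound we separate scales as in [3, 13]. Put $\lambda=1+1/d$ and $E_i=\{\mathbf r:\lambda^i\le\ell(\mathbf r)<\lambda^{i+1}\}$. Keep a residue class of indices $i$ modulo $J$ that accounts for at least $|E|/J$ sites, and treat its sets $E_i$ in decreasing order of $i$.

From $E_i$ discard the sites whose cubes meet a cube already chosen. If the remaining set $E_i'$ is nonempty, let $b$ be its largest size, and choose the cubes whose corners lie in its most frequent residue class modulo $b$. They are disjoint and have total volume at least $\lambda^{-d}|E_i'|\ge|E_i'|/e$.

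Since $\lambda^{J-1}\ge d$, a chosen cube $Q$ causes at most $(1+1/d)^d|Q|\le e|Q|$ sites to be discarded. Therefore the final volume $V$ satisfies $|E|/J\le2eV$. ∎

The proof of Theorem 3.1 takes place in a fixed box. From now on $d$ is sufficiently large, and

$$k=d^7,\qquad G=\Lambda_k,\qquad v_m=|G|/m^d,\qquad D=d^{10}.$$

**Definition 3.4 (Sparse families).** Let $\mathcal F$ be a family of $m$-cubes in $G$. Write $U(\mathcal F)$ for its union and $\nu(y)$ for the number of its members containing the site $y$. For $Q\in\mathcal F$, a site $y$, and a cube $R$ of any size, put

$$w(Q)=\frac1{m^d}\sum_{z\in Q}\frac1{\nu(z)},\qquad \varphi_{\mathcal F}(y)=\sum_{Q\in\mathcal F:\ y\in Q}w(Q),\qquad \deg_{\mathcal F}(R)=\sum_{Q\in\mathcal F:\ Q\cap R\ne\emptyset}w(Q).$$

We call $\mathcal F$ *sparse* if $\deg_{\mathcal F}(R)\le D$ for all $R\in\mathcal F$.

The total weight is $|U(\mathcal F)|/m^d\le v_m$, and a sparse family has $\varphi_{\mathcal F}\le D$. In high dimension a union of cubes may consist mostly of thin protrusions, on which $\varphi_{\mathcal F}$ is extremely small. The next statement rules this out for sparse families.

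**Theorem 3.5 (Thickness).** *There is a constant $C_1\ge1$ such that every sparse family $\mathcal F$ of $m$-cubes, $m\le d$, satisfies*

$$\varphi_{\mathcal F}(y)\ge\eta:=\exp(-C_1(\ln d)^7)$$

*at all but at most $d^{-3}|G|$ sites $y\in U(\mathcal F)$.*

From it we deduce that two sparse families of different sizes, with few intersections between them, cannot share a region.

**Theorem 3.6 (Exclusion).** *Let $\mathcal F$ and $\mathcal F'$ be sparse families of sizes $m$ and $m'$, where $m<m'\le3m/2$ and $m'\le d/(12C_1(\ln d)^7)$. If $\deg_{\mathcal F'}(R)\le D$ for all $R\in\mathcal F$, then*

$$|U(\mathcal F)\cap U(\mathcal F')|\le3d^{-3}|G|.$$

This leads to a description of all packings. Each one essentially divides the box among its sizes, and there are few possible divisions.

**Theorem 3.7 (Containers).** *Let $1\le q\le d/(36C_1(\ln d)^7)$ and $\mathcal M=\{2q+1,\dots,3q\}$. There are collections $\mathfrak U_m$, $m\in\mathcal M$, of subsets of $G$ with $\ln|\mathfrak U_m|\le d^{-6}v_m$ and the following property. For every packing $\mathcal P$ in $G$ with sizes in $\mathcal M$ there are sets $U_m\in\mathfrak U_m$ such that*

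a) *all but at most $d^{-8}v_m$ of the $m$-cubes of $\mathcal P$ are contained in $U_m$,*

b) $\sum_{m\in\mathcal M}|U_m|\le(1+1/d)|G|$.

## 4. PROOFS

### Proof of Theorem 3.5

Write $v=v_m$ and $K=d^{13}$. Suppose that $A=\{y\in U(\mathcal F):\varphi_{\mathcal F}(y)<\eta\}$ has more than $d^{-3}|G|$ elements. Choose $Y$ uniformly in $A$, and then $Q$ uniformly among the members of $\mathcal F$ containing $Y$. We have $\mathbb P(Q=R)\le d^3w(R)/v$. Hence, for $R\in\mathcal F$ and $z\in G$,

$$\mathbb P(Q\cap R\neq\emptyset)\le\frac Kv,\qquad\mathbb P(z\in Q)\le\frac Kv,\qquad\mathbb P(Y=z)\le\frac K{|G|}.\tag{1}$$

A tilde will denote an independent copy. The definition of $A$ gives $\mathbb P(Y\in\tilde Q)\le d^3\eta/v$. Using only (1) and $Y\in Q$, we will prove

$$\mathbb P(Y\in\tilde Q)\ge\exp(-O((\ln d)^7))/v.\tag{2}$$

This is a contradiction when $C_1$ is large enough.

*Notation.* Let $\Omega=\{1,\dots,d\}\times\{0,\dots,k-1\}$ and $N=|\Omega|+1$. We regard $(i,a)\in\Omega$ as the hyperplane $z_i=a$, and call $i$ its *direction*. For a cube or a site $X$, let $\hat X\subset\Omega$ be the set of hyperplanes meeting $X$. Thus $z\in Q$ exactly when $\hat z\subset\hat Q$.

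On $m$-cubes we use the metric $\operatorname{dist}(Q,R)=|\hat Q\setminus\hat R|/m$. If the sides of $Q$ and $R$ in direction $i$ share $\alpha_im$ points, then

$$\operatorname{dist}(Q,R)=\sum_i(1-\alpha_i),\qquad \frac{|Q\cap R|}{m^d}=\prod_i\alpha_i\le e^{-\operatorname{dist}(Q,R)}.$$

For a positive integer $s$, the set $V_s(R)=\{z\in G:|\hat z\setminus\hat R|\le s\}$ has at most $m^dN^s$ elements. By Markov's inequality, a uniform point of $Q$ lies outside $V_s(R)$ with probability at most $\operatorname{dist}(Q,R)/s$. In particular, a cube within distance $a$ of $R$ has at least half its sites in $V_{2a}(R)$. Summing the second bound of (1) over that set gives

$$\mathbb P(\operatorname{dist}(Q,R)\le a)\le2KN^{2a}/v\qquad(a=1,2,\dots).\tag{3}$$

We fix the parameters

$$j=\lceil\log_2(200K)\rceil,\qquad u=6j,\qquad L=128j^2,\qquad\theta=\frac1{100j},$$

$$s=u/\theta,\qquad n_0=j\lceil50j\ln N\rceil,\qquad\tau=\tfrac18\theta N^{-s-n_0}.$$

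Note that $j=O(\ln d)$ and $\ln(1/\tau)=O((\ln d)^4)$.

The plan is to enclose $Q$, with probability at least $1/2$, in one of a few product sets that are only slightly larger than a cube. Step 1 locates $Q$ roughly. Step 2 shows how to enclose a further part of $\hat Q$, and Step 3 iterates this. Step 4 deduces (2).

**1. Cores.** Let $\mathcal E\subset\mathcal F$ satisfy $\mathbb P(Q\in\mathcal E)\ge1/4$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\mathbf 1_{\{Q,\tilde Q\in\mathcal E\}}\frac{|Q\cap\tilde Q|}{m^d}\Big]=\frac1{m^d}\sum_{z\in G}\mathbb P(Q\in\mathcal E,\ z\in Q)^2\ge\frac1{16v}.$$

Pairs at distance greater than $u$ contribute at most $e^{-u}K/v\le1/(32v)$. So there is a cube $T$ with

$$\mathbb P(Q\in\mathcal E,\ \operatorname{dist}(Q,T)\le u)\ge1/(32v).$$

Starting with $\mathcal E=\mathcal F$, assign these cubes to $T$, remove them from $\mathcal E$, and repeat. We obtain at most $32v$ cubes $T$, called *cores*, and a family $\mathcal F_0$ of probability at least $3/4$. Each $Q\in\mathcal F_0$ has a core $T(Q)$ within distance $u$. Let $\pi_T=\mathbb P(Q\in\mathcal F_0,\ T(Q)=T)$.

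**2. One enclosing step.** Let $\mathcal R\subset\mathcal F_0$ have probability at least $1/8$, and let a nonempty set $\Delta(Q)\subset\hat Q$ be given for each $Q\in\mathcal R$. We say that $H\subset\Omega$ *helps* $Q$ if

$$|H\setminus\hat Q|\le Lm\qquad\text{and}\qquad|H\cap\Delta(Q)|\ge\theta|\Delta(Q)|.$$

*Claim. There are a core $T$ and a set $H$ such that*

$$\mathbb P(Q\in\mathcal R,\ T(Q)=T,\ H\text{ helps }Q)>\tau\pi_T.$$

Suppose not, and let $\mathbb P^*$ be the law conditioned on $Q\in\mathcal R$. For all $T$, $H$ and $R\in\mathcal F$ we then have

$$\mathbb P^*(T(Q)=T,\ H\text{ helps }Q)\le8\tau\pi_T,\qquad\mathbb P^*(Q\cap R\ne\emptyset)\le8K/v.\tag{4}$$

Given $Q$, choose independently a uniform site $W\in Q$ and uniform hyperplanes $F_1,F_2,\ldots\in\Delta(Q)$. We will move $W$ onto several of these hyperplanes and estimate how often two independent copies arrive at the same site.

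*Near independence.* The sequence $(F_i)$ is exchangeable given $W$. Therefore the conditional entropy $h_n$ of $F_{n+1}$ given $(W,F_1,\dots,F_n)$ is nonincreasing in $n$. It lies in $[0,\ln N]$, so some $n\le n_0$ satisfies $h_n-h_{n+j}\le1/(50j)$.

Put $S=(W,F_1,\dots,F_n)$, and let $g_S$ be the law of $F_{n+1}$ given $S$. For a tuple $\mathbf f=(f_1,\dots,f_t)$ write

$$g_S(\mathbf f)=\prod_{i=1}^tg_S(f_i),\qquad p_S(\mathbf f)=\mathbb P^*\big((F_{n+1},\dots,F_{n+t})=\mathbf f\mid S\big).$$

On $j$-tuples, the mean relative entropy of $p_S$ with respect to $g_S$ is $\sum_{t=0}^{j-1}(h_n-h_{n+t})\le1/50$. By Pinsker's inequality, the two resulting joint laws of $(S,\mathbf f)$ are within total variation distance $1/10$.

*Heavy hyperplanes are rare.* The set $H_S=\{f:g_S(f)>1/(Lm)\}$ has at most $Lm$ elements. Except with probability $u/s=\theta$, we have $W\in V_s(T(Q))$. For a given core, this leaves at most $m^dN^{s+n}$ values of $S$. Each of them has probability at most $m^{-d}$ given $Q$. Thus (4) gives

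$$\mathbb P^*(H_S\text{ helps }Q)\le\theta+\sum_T8\tau\pi_TN^{s+n}\le2\theta.$$

Given $(Q,S)$, the hyperplane $F_{n+1}$ is uniform in $\Delta(Q)$. It follows that

$$\mathbb P^*(F_{n+1}\in H_S)\le3\theta.\tag{5}$$

*Admissible tuples.* Call a tuple of length at most $j$ *admissible* for $S$ if

- (i) each entry $f$ satisfies $0<g_S(f)\le1/(Lm)$;
- (ii) the entries have distinct directions;
- (iii) every subtuple $\mathbf f'$, including the whole tuple, satisfies $p_S(\mathbf f')\ge4^{-j}g_S(\mathbf f')$.

Admissibility is preserved by permuting or deleting entries.

Draw $S$, and then a $j$-tuple from the product law $g_S$. By (5), condition (i) fails with probability at most $3/100$. If $g_S((i,a))>0$, then $|a-W_i|<m$. So the hyperplanes of one direction that satisfy (i) have total mass at most $2/L$. Hence (i) holds and (ii) fails with probability at most $j^2/L=1/128$.

Under $p_S$, each subtuple violates (iii) with probability at most $4^{-j}$. Under the product law, (iii) therefore fails with probability at most $2^{-j}+1/10$. Altogether, the tuple is admissible with probability at least $1/2$.

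*Choice of the length.* For a tuple $\mathbf f$ with distinct directions, let $W^{\mathbf f}$ be obtained from $W$ by setting coordinate $i$ to $a$ for each entry $(i,a)$. For $0\le t\le j$ define

$$\psi_t(z)=\mathbb E^*\sum_{\substack{\mathbf f\text{ admissible for }S\\ \text{of length }t}}g_S(\mathbf f)\,\mathbf 1_{\{W^{\mathbf f}=z\}},\qquad\Gamma_t=|G|\sum_{z\in G}\psi_t(z)^2.$$

Since $\psi_j$ has mass at least $1/2$, we have $\Gamma_j\ge1/4$. Fix $t$ maximizing $32^t\Gamma_t$. Then

$$\Gamma_t\ge\tfrac14\,32^{j-t},\qquad\text{and}\qquad\Gamma_{t-1}\le32\,\Gamma_t\ \text{ if }t\ge1.\tag{6}$$

Expanding the square writes $\Gamma_t$ as a weighted sum over pairs $(S,\mathbf f)$, $(\tilde S,\tilde{\mathbf f})$ with $W^{\mathbf f}=\tilde W^{\tilde{\mathbf f}}$. Call such a pair *tied* if $\mathbf f$ and $\tilde{\mathbf f}$ have a direction in common.

*Tied pairs.* There are none if $t=0$. For $t\ge1$, let $\psi(z',f)$ be the part of the total mass of $\psi_t$ for which the first $t-1$ entries move $W$ to $z'$ and the last entry is $f$. The first $t-1$ entries form an admissible tuple, so

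$$\psi(z',f)\le\frac{\psi_{t-1}(z')}{Lm},\qquad\sum_f\psi(z',f)\le\psi_{t-1}(z').$$

The part of $\psi_t(z)$ whose last entry has direction $i$ equals $\sum_{z'}\psi(z',(i,z_i))$. Here $z'$ agrees with $z$ outside coordinate $i$ and $|z_i'-z_i|<m$, so the sum has fewer than $2m$ terms. Each pair $(z',f)$ occurs for at most one $(z,i)$. By permutation symmetry, Cauchy–Schwarz and (6), tied pairs contribute at most

$$|G|\,t^2\sum_{z,i}\Big(\sum_{z'}\psi(z',(i,z_i))\Big)^2\le2mt^2|G|\sum_{z',f}\psi(z',f)^2\le\frac{2j^2}L\Gamma_{t-1}\le\frac{\Gamma_t}2.$$

*Untied pairs.* Let $\mathbf F=(F_{n+1},\dots,F_{n+t})$. Applying (iii) to both tuples, we get

$$\frac{\Gamma_t}2\le16^j|G|\;\mathbb P^*\big(\mathbf F,\tilde{\mathbf F}\text{ use }2t\text{ distinct directions and }W^{\mathbf F}=\tilde W^{\tilde{\mathbf F}}\big).$$

Given $Q,\tilde Q,\mathbf F,\tilde{\mathbf F}$, the sites $W$ and $\tilde W$ are independent and uniform in their cubes. The conditional probability of equality thus factors over the directions. An entry $f$ of $\mathbf F$ gives the factor $1/m$ if it meets $\tilde Q$, and $0$ otherwise. The same holds with the two copies exchanged. Each remaining direction gives $\alpha_i/m$. In particular, the product vanishes when the cubes are disjoint.

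Let $\rho$ be the fraction of the hyperplanes in $\Delta(Q)$ that meet $\tilde Q$. Averaging over $\mathbf F$ and $\tilde{\mathbf F}$ yields

$$\frac{\Gamma_t}2\le16^jv\;\mathbb E^*\Big[\mathbf 1_{\{Q\cap\tilde Q\ne\emptyset\}}\,\rho^t\min\{1,e^{2j-\operatorname{dist}(Q,\tilde Q)}\}\Big],\tag{7}$$

where $\rho^0=1$. We split the expectation into three parts.

- Pairs with $\rho<1/32$ contribute at most $8K\,32^{-t}/v$, by (4).
- Pairs at distance greater than $u$ contribute at most $8Ke^{-4j}/v\le8K\,32^{-t}/v$.
- For every other pair, the set of hyperplanes meeting $\tilde Q$ helps $Q$, and $T(Q)$ is within distance $2u$ of $\tilde Q$. Fix $\tilde Q=R$. By (4) and (3), such cubes $Q$ have probability at most

$$8\tau\sum_{T:\ \operatorname{dist}(T,R)\le2u}\pi_T\le8\tau\,\mathbb P(\operatorname{dist}(Q,R)\le3u)\le\frac{16\tau KN^{6u}}v\le\frac{8K\,32^{-t}}v.$$

Now (6) and (7) give $32^{j-t}/8\le24K\,16^j\,32^{-t}$, that is, $2^j\le192K$. This contradicts the choice of $j$ and proves the claim.

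**3. Envelopes.** We build a set $B(Q)\subset\Omega$ for each $Q\in\mathcal F_0$. Initially it is empty, and at all times $\Delta(Q)=\hat Q\setminus B(Q)$. The construction proceeds in rounds.

During a round, let $\mathcal R$ consist of the cubes with $\Delta(Q)\ne\emptyset$ that have not yet been helped in that round. While $\mathcal R$ has probability at least $1/8$, take $T$ and $H$ from the claim. Add $H$ to $B(Q)$ for every $Q\in\mathcal R$ with core $T$ that $H$ helps, and remove these cubes from $\mathcal R$. A round uses at most $1/\tau$ sets $H$ for each core.

Each help multiplies $|\Delta(Q)|$ by at most $1-\theta$. So a cube is helped at most $r_0=\lfloor\theta^{-1}\ln(dm)\rfloor+1$ times. Perform $r=8r_0+1=O((\ln d)^2)$ rounds. If the cubes of $\mathcal F_0$ with $\Delta(Q)\neq\emptyset$ still had probability above $1/4$, then every round would have helped cubes of total probability at least $1/8$. The expected number of helps would exceed $r_0$, which is impossible.

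Consequently, with probability at least $1/2$, the cube $Q$ is *enclosed*, meaning that $Q\in\mathcal F_0$ and $\hat Q\subset B(Q)$. Its *envelope* $B(Q)$ then has at most $dm+rLm$ elements. The number $M$ of envelopes satisfies

$$M\le32v\,(1+1/\tau)^r\le v\exp(O((\ln d)^6)).$$

**4. Types.** Let $B$ be an envelope, and put $B_i=\{a:(i,a)\in B\}$. Write $|B_i|=m+b_i$, so that $b_i\ge0$ and $\sum_ib_i\le rLm$.

Let $B_i^\circ$ be the intersection of all intervals of length $m$ contained in $B_i$. It equals the intersection of the leftmost and the rightmost one, so $m-b_i\le|B_i^\circ|\le m$. The *margin* $\partial B=\{(i,a):a\in B_i\setminus B_i^\circ\}$ therefore has at most $2b_i$ elements of direction $i$. Hence

$$\sum_{y:\ \hat y\subset B}2^{|\hat y\cap\partial B|}\le\prod_i(m+4b_i)\le m^de^{4rL}.$$

By the last bound in (1), the probability that $Q$ is enclosed and $|\hat Y\cap\partial B(Q)|>l$ is at most $2^{-l}e^{4rL}KM/v$. This is at most $1/4$ for some integer $l=O((\ln d)^6)$.

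If $Q$ is enclosed and $|\hat Y\cap\partial B(Q)|\le l$, give $(Y,Q)$ the *type* $(B(Q),\hat Y\cap\partial B(Q))$. A type is assigned with probability at least $1/4$, and there are at most $MN^l$ types. So two independent copies have the same type with probability at least $1/(16MN^l)$.

In that event, the hyperplanes of $\hat Y$ outside the margin meet every $m$-cube enclosed by the common envelope. Those inside the margin pass through $\tilde Y$. Thus all of them meet $\tilde Q$, and $Y\in\tilde Q$. Since $MN^l\le v\exp(O((\ln d)^7))$, this proves (2). ∎

### Proof of Theorem 3.6

Put $b=m'-m$, so that $1\le b\le m/2$. On an interval $I'$ of length $m'$ define a measure $\kappa$ as follows. Each of the first $b$ and the last $b$ points has mass $1/(2m)$. The middle $m-b$ points share the mass $1-b/(2m)$ equally. The total mass is $1+b/(2m)$.

Every interval $I$ of length $m$ satisfies

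$$\kappa(I)\ge(|I\cap I'|/m)^2.$$

Indeed, both sides equal $1$ if $I\subset I'$. Otherwise $I\cap I'$ is an end segment of $I'$ of some length $a<m$. For $a\le b$ its mass is $a/(2m)\ge(a/m)^2$. For $b\le a\le m$ its mass is affine in $a$, and the inequality holds at both endpoints, so convexity gives it in between.

For $Q'\in\mathcal F'$, let $\kappa_{Q'}$ be the product of these measures over its sides. Since $\varphi_{\mathcal F}\le D$,

$$\sum_{Q\in\mathcal F}w(Q)\Big(\frac{|Q\cap Q'|}{m^d}\Big)^2\le\sum_{Q\in\mathcal F}w(Q)\,\kappa_{Q'}(Q)\le D\Big(1+\frac b{2m}\Big)^d.$$

Let $w'$ denote the weights of $\mathcal F'$. By hypothesis, the sum of $w(Q)w'(Q')$ over intersecting pairs is at most $Dv_m$. Cauchy–Schwarz over these pairs gives

$$\begin{aligned}\sum_y\varphi_{\mathcal F}(y)\varphi_{\mathcal F'}(y)&=\sum_{Q,Q'}w(Q)w'(Q')\,|Q\cap Q'|\\&\le m^d\,(Dv_m)^{1/2}\Big(Dv_{m'}\Big(1+\frac b{2m}\Big)^d\Big)^{1/2}\\&=D|G|\Big(1-\frac b{2m'}\Big)^{d/2}\le D|G|\,e^{-d/(4m')}\le D|G|\,\eta^3.\end{aligned}$$

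By Theorem 3.5, the summand on the left is at least $\eta^2$ at all but at most $2d^{-3}|G|$ sites of $U(\mathcal F)\cap U(\mathcal F')$. Since $D\eta\le d^{-3}$ for large $d$, the theorem follows. ∎

### Proof of Theorem 3.7

*The algorithm.* Fix an ordering of all cubes in $G$. For each $m\in\mathcal M$, start with the family $\mathcal F_m$ of all $m$-cubes in $G$ and an empty record $\mathcal S_m$. Weights and degrees are always computed from the current families.

Run stages $m=3q,3q-1,\dots,2q+1$. In stage $m$, as long as some $R\in\bigcup_{a\le m}\mathcal F_a$ has $\deg_{\mathcal F_m}(R)>D$, take the first such $R$ and do the following.

- If $R\notin\mathcal P$, delete $R$ from its family.
- If $R\in\mathcal P$, put $R$ in $\mathcal S_m$ and delete from $\mathcal F_m$ all cubes meeting $R$.

Each step deletes a cube, so the algorithm stops. Let $U_m$ be the union of the final family $\mathcal F_m$, and let $\mathfrak U_m$ be the set of its values as $\mathcal P$ varies.

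*Size of the records.* During stage $m$ consider

$$\Phi=\sum_{y\in U(\mathcal F_m)}\Big(1+\frac12+\dots+\frac1{\nu(y)}\Big)\le|G|(1+d\ln m).$$

Deletions never increase $\Phi$. A step that removes $a(y)$ of the $\nu(y)$ cubes through each site $y$ lowers it by at least $\sum_ya(y)/\nu(y)$. When $R$ is recorded, this sum equals $m^d\deg_{\mathcal F_m}(R)>m^dD$. Therefore

$$|\mathcal S_m|\le v_m(1+d\ln m)/D\le d^{-8}v_m.$$

Since $\mathcal P$ is a packing, an $m$-cube of $\mathcal P$ can be deleted only when it is itself put in $\mathcal S_m$. This proves a).

*Cardinality.* A cube examined in stage $a$ belongs to $\mathcal P$ exactly when it belongs to the final record $\mathcal S_a$. Also, $\mathcal F_m$ does not change after stage $m$. Hence the records $\mathcal S_a$ with $a\ge m$ determine $U_m$.

Each of these records has at most $d^{-8}v_a\le d^{-8}v_m$ members, chosen among at most $d|G|$ cubes. The estimate $\sum_{i\le x}\binom ni\le(en/x)^x$ gives

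$$\ln|\mathfrak U_m|\le q\,d^{-8}v_m\ln(e\,d^9m^d)\le d^{-6}v_m.$$

*Near disjointness.* At the end of stage $m$ we have $\deg_{\mathcal F_m}(R)\le D$ for all $R\in\mathcal F_a$ with $a\le m$. Later stages only delete smaller cubes, so this remains true. Theorem 3.6 therefore applies to every pair of final families, and

$$\sum_m|U_m|\le|G|+\sum_{m<m'}|U_m\cap U_{m'}|\le\Big(1+\frac{3q^2}{2d^3}\Big)|G|.$$

This proves b). ∎

### Proof of Theorem 3.1

Take $c=1/(36C_1)$, $\mathcal M=\{2q+1,\dots,3q\}$ and $p=q^{-1}\ln(1/(1-\beta))$.

**1. The source and the library.** A letter is a subset of $\mathcal M$, whose elements we call *marks*. Independently for all sites and all $m\in\mathcal M$, a site carries the mark $m$ with probability $1-\exp(-p/m^d)$.

Let $\mathcal C_0$ consist, for each $m\in\mathcal M$, of the $m$-words in which the mark $m$ occurs. Let $\mathcal C$ consist of the words of $\mathcal C_0$ that have no restriction to a smaller $\Lambda_a$ in $\mathcal C_0$. This library is prefix-free and matches the same sites as $\mathcal C_0$. A given site is unmatched with probability $e^{-pq}=1-\beta$. Assertion a) follows from the ergodic theorem.

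**2. Packings in one box.** Let $Z_m(U)$ count the sites of $U$ with mark $m$. For fixed $U$,

$$\mathbb E\,e^{Z_m(U)/d}\le\exp\Big((e^{1/d}-1)\frac{p|U|}{m^d}\Big)\le\exp\Big(\frac1d\Big(1+\frac1d\Big)\frac{p|U|}{m^d}\Big).$$

The collections $\mathfrak U_m$ of Theorem 3.7 do not depend on the sample. Thus

$$\xi_m=\max_{U\in\mathfrak U_m}\Big(Z_m(U)-\Big(1+\frac1d\Big)\frac{p|U|}{m^d}\Big)$$

satisfies $\mathbb E\,e^{\xi_m/d}\le|\mathfrak U_m|$. By Jensen's inequality, $\mathbb E\,\xi_m\le d^{-5}v_m$.

Let $X$ be the largest volume of a packing in $G$, with sizes in $\mathcal M$, in which every $m$-cube contains a mark $m$. Apply Theorem 3.7 to a maximizing packing. Disjoint cubes use different marked sites, so the packing has at most $Z_m(U_m)+d^{-8}v_m$ cubes of size $m$. Summing their volumes gives

$$X\le\Big(1+\frac1d\Big)^2p\,|G|+\sum_mm^d\xi_m+q\,d^{-8}|G|.$$

It follows that

$$\mathbb EX/|G|\le(1+3/d)\,p+d^{-4}.\tag{8}$$

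**3. Large samples.** Partition $\mathbb Z^d$ into the translates of $G$ by $k\mathbb Z^d$. These translates give independent, identically distributed copies of $X$. A window that meets two translates has size at most $d$, so it lies within distance $d$ of a dividing hyperplane. The sites this close to a dividing hyperplane have density at most $2d^2/k=2d^{-5}$.

The strong law of large numbers and (8) now show that, almost surely,

$$\limsup_{n\to\infty}\operatorname{pack}_n(x,\mathcal C)\le(1+3/d)\,p+d^{-4}+2d^{-5}.$$

This proves b). ∎

### Proof of Theorem 3.2

The lower bounds are contained in Lemma 3.3.

For a), apply Theorem 3.1 with $\beta=1-e^{-1/d}\ge d^{-1}(1-1/(2d))$. Since $\operatorname{pack}_n\ge\gamma_d(q)\operatorname{match}_n$, we get

$$\gamma_d(q)\le\frac1q\cdot\frac{1+3/d+q/d^2}{1-1/(2d)}\le\frac{1+5/d}q.$$

For b), take $q=\lfloor cd/(\ln d)^7\rfloor$.

For c), take the same $q$, put $\beta=1-1/d$, and fix a sample satisfying both assertions of Theorem 3.1. Let $\ell(\mathbf r)$ be the size of the window at $\mathbf r$ if that site is matched, and let $\ell(\mathbf r)=1$ otherwise. Cubes of size $1$ add density at most $1/d$. Every packing therefore has upper density at most

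$$(1+3/d)\frac{\ln d}q+d^{-3}+d^{-1}=O\Big(\frac{(\ln d)^8}d\Big).\qquad∎$$

**Remark 4.1 (Centred cubes).** The upper bounds in Theorem 3.2 a) and b) also hold in $\mathbb R^d$, when a cube is centred at each point of a bounded measurable set $E$ and $|E|$ denotes Lebesgue measure. Use the same marks, and let $E$ consist of the points $y\in[0,n)^d$ for which, for some $m\in\mathcal M$, the half-open cube of side $m$ centred at $y$ contains a mark $m$. Attach the smallest such cube to $y$. Then $|E|/n^d\to\beta$ almost surely. The lattice points of each attached cube form an $m$-cube containing a mark $m$, so Steps 2 and 3 of the proof of Theorem 3.1 apply to every disjoint subfamily.

## 5. CONCLUSIONS

The restriction to one window size in the packing lemma of [6] cannot be removed without a loss. For large $d$ and $q\le cd/(\ln d)^7$ sizes, the best guaranteed ratio of packed volume to matched sites is $(1+O(1/d))/q$. A single shifted regular partition already attains $1/q$, and the matching obstruction occurs for a memoryless source.

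For unrestricted sizes the best ratio is $d^{-1+o(1)}$ as $d\to\infty$. We have not determined the power of the logarithm or the value of $\gamma_d$ in any fixed dimension $d\ge2$.
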